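# Hierarchical models: Acceptance-rate monitoring in RWM-within-Gibbs and MALA-within-Gibbs

Claude

*Autonomous unpublished manuscript*

## Abstract

RWM- and MALA-within-Gibbs samplers whose proposal scale is continually steered towards a prescribed acceptance rate are studied. The target is hierarchical, with $n$ conditionally i.i.d. components, and its mixing components are drawn from their full conditional. A diffusion limit as $n\to\infty$ is obtained for the mixing components of the adaptive chain itself, provided the limit does not explode. For RWM, it is proved for smooth, identifiable, strongly log-concave conditional densities and adaptation gains such as $j^{-\alpha}$, $5/6<\alpha<1$. For normal scale hierarchies, it is proved for both RWM and MALA and all $0<\alpha<1$.

Monitoring is shown to produce local proposal variances without any analytical input, but the limit generally has the wrong invariant law. In scale hierarchies, the density of the log-scale $\theta$ is multiplied by $e^{-\gamma\theta}$, with $\gamma$ explicit. This bias vanishes if and only if the prescribed acceptance rate is the one that is optimal for the scale parameter. In the normal case, that rate is 0.355 for RWM and 0.712 for MALA, while the usual rates 0.234 and 0.574 give $\gamma\approx-0.79$ and $\gamma\approx-1.25$.

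**Keywords:** adaptive MCMC, asymptotic bias, diffusion limit, entropy method, local proposal variances, optimal scaling

## 1. Introduction

In a hierarchical model, the appropriate proposal scale for the conditionally independent components depends on the current value of the mixing components $\theta$. Bédard [7] derived such local scales for the random walk Metropolis (RWM) within Gibbs, and proposed their analogues for the Metropolis-adjusted Langevin algorithm (MALA). These scales involve expectations that must be available analytically. It is also observed in [7] that watching the acceptance rate is no substitute, since the scale has to follow $\theta$.

Practitioners do let the scale move, however. A standard device raises it after each acceptance and lowers it after each rejection, by amounts that decrease like $j^{-\alpha}$ at iteration $j$. In high dimensions $\theta$ is so slow that this device can keep up with it. This paper determines what the resulting algorithm does.

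Under the assumptions of Section 2, monitoring does recover the local scale. The chain nonetheless differs from the locally tuned sampler. For scalar $\theta$, the reason is as follows. With the log proposal scale held at $u$, the mixing component behaves like a diffusion with generator
$$
D(\theta,u)\,\varphi''+\{D(\theta,u)(\log f_1)'+\partial_\theta D(\theta,u)\}\,\varphi' ,
$$
where $f_1$ is its target density and $D$ its speed. We prove that monitoring evaluates this expression at the local value $u=u^*(\theta)$. To preserve $f_1$, the last term would have to be the total derivative of $D(\theta,u^*(\theta))$. The missing drift is $\partial_uD\cdot(u^*)'$. Wherever the local scale varies, it vanishes exactly when $u^*$ maximizes the speed.

The optimal acceptance rate, usually a matter of efficiency, thus becomes a condition for the limit to be correct. The error is substantial. On Neal's funnel, where the log-variance should be $\mathcal N(0,9)$, RWM monitored at 0.234 has the limiting law $\mathcal N(3.5,9)$. On a multivariate Cauchy target, the limit of MALA-within-Gibbs monitored at 0.574 is transient. With the right rate, monitoring a scale hierarchy is asymptotically exact and attains the speed of the best local tuning.

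Section 2 describes the model and the algorithm, and Section 3 reviews related results. Section 4 treats the RWM-within-Gibbs with any fixed number of mixing components. Section 5 treats MALA and larger gains for normal hierarchies. Location and scale hierarchies are worked out in Section 6, and Section 7 discusses the scope of the results.

## 2. Framework

The target density is
$$
\pi(\theta,\mathbf x)=f_1(\theta)\prod_{i=1}^n f(x_i|\theta),\qquad \theta\in\mathbb R^p,\quad f(x|\theta)=e^{-V(x,\theta)}, \tag{1}
$$
with $f_1$ smooth and positive. We write $\pi_\theta$ and $\mathbb E_\theta$ for the conditional law of $\mathbf X$ given $\theta$ and its expectation. Primes on functions of $(x,\theta)$ denote derivatives in $x$.

Fix a rate $a^*\in(0,1)$, deterministic gains $\varepsilon_j\ge0$ that may depend on $n$, and a smooth function $w$ on $\mathbb R^p$. The proposal scale is
$$\ell=\ell(\theta,u)=e^{u+w(\theta)}.$$
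Plain monitoring corresponds to $w=0$. Other choices of $w$ build in analytical knowledge, as in [7].

**Algorithm 1** (Monitored Metropolis-within-Gibbs). *Given $(\theta[j],\mathbf X[j],U[j])$, with $\mathbf X[j]=\mathbf x$:*

*1) Draw $\theta=\theta[j+1]$ from $\pi(\theta|\mathbf x)$, and put $\ell=\ell(\theta,U[j])$.*

*2) Generate a candidate from $\mathcal N(\mathbf x,\ell^2I_n/n)$ (RWM), or from $\mathcal N(\mathbf x+\frac h2\nabla\log\pi_\theta(\mathbf x),hI_n)$ with $h=\ell^2/n^{1/3}$ (MALA).*

*3) Obtain $\mathbf X[j+1]$ by the Metropolis–Hastings rule for $\pi_\theta$. Let $A[j]$ be the indicator of acceptance.*

*4) Set $U[j+1]=U[j]+\varepsilon_j(A[j]-a^*)$.*

Time is accelerated by $T=n^2$ for RWM and by $T=n^{4/3}$ for MALA. The natural filtration is $(\mathcal F_j)$. The start and the gains are subject to the following conditions.

**(I)** The initial state has a density with respect to $\pi\otimes du$ that is bounded by a power of $n$. Moreover, $\theta[0]$ converges in law and $U[0]$ is tight.

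**(G$_\alpha$)** For every $t>0$, $\;T\min_{j\le tT}\varepsilon_j\to\infty$, and $\varepsilon_j\le C_t(j+1)^{-\alpha}$ for $j\le tT$.

Condition (I) holds for a stationary start with $U[0]$ independent and uniform on an interval. For $0<\alpha<1$, condition (G$_\alpha$) covers the constant gain $T^{-\alpha}$ and the gains $(j_0+j)^{-\alpha}$ with $1\le j_0=o(T^{1/\alpha})$.

Let $\mathcal Q$ be the class of smooth functions $g(x,\theta)$ such that, for all orders of differentiation and locally uniformly in $\theta$,
$$|\partial_x^k\partial_\theta^{l}g|\le C_{k,l}(1+|x|)^{\max(2-k,0)}.$$
Define the $\mathbb R^p$-valued function $B$ by $B(0,\theta)=0$ and
$$f(x|\theta)\,B'(x,\theta)=-\nabla_\theta\int_{-\infty}^xf(y|\theta)\,dy .$$
Thus $B'$ is the velocity of the quantiles of $f$ as $\theta$ varies. Section 4 uses two assumptions on the model, which are verified for location and scale families in Section 6.

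**(A1)** $V$ and the components of $B$ belong to $\mathcal Q$, and $\inf_xV''$ is bounded away from zero locally uniformly in $\theta$.

**(A2)** There is a function $\tau:\mathbb R\to\mathbb R^p$, bounded together with all its derivatives, such that $\bar\tau(\theta)=\mathbb E_\theta[\tau]$ is injective and has an invertible Jacobian.

## 3. Available literature about optimal scaling and adaptation

### 3.1. Fixed and local tunings

The rates 0.234 and 0.574 come from diffusion limits for one component of a product target [18, 19]. The local rule of [7] for RWM is $\ell(\theta)=2.38/\mathcal I(\theta)^{1/2}$, where $\mathcal I=\mathbb E_\theta[V'^2]$. It optimizes the motion of one conditionally independent component. A local 0.234 rule for ridged densities is obtained in [8].

Kamatani [13, 14] showed that non-adaptive RWM needs about $n^2$ iterations on normal scale mixtures, and found the diffusion limit of the radius. This is the closest earlier result. Our speed function reduces to his in that case, so the number 0.355 is implicit in his work. Dimension-free bounds for hierarchical posteriors in which each group is accepted or rejected separately are given in [3]. All these analyses concern chains that preserve the target.

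### 3.2. Adaptive tunings

Step 4 of Algorithm 1 and its close variants are standard [2, 4]. Their convergence theory concerns a fixed target as the number of iterations grows [20, 21], and it is known that adaptation which does not diminish can alter the limiting law [20]. Small-step diffusion limits of adaptive samplers in fixed dimension appear in [5]. It is also known that a state-dependent time step changes the invariant law of Langevin dynamics unless a drift is added [15]. To our knowledge, neither the high-dimensional limit of the monitored chain on (1) nor the link between its bias and optimal scaling has been obtained before.

### 3.3. Tools

We use perturbed test functions and the tightness and localization theory of martingale problems [10, Theorems 3.9.1 and 3.9.4, Section 4.6]. Lemma 6 adapts the entropy method of Guo, Papanicolaou and Varadhan [11]. Expansion (9) has the form of the mean-field generator in [12]; we need it with an error of order $1/n$. We also use the following bound.

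**Theorem 2** ([1, Theorem 1]). *Let a density on $\mathbb R^n$ have an $m$-strongly convex, $L$-smooth potential. The RWM kernel with $\mathcal N(0,\sigma^2I_n)$ increments has spectral gap at least $c\,m\sigma^2e^{-2Ln\sigma^2}$, where $c>0$ is universal.*

## 4. Monitoring the RWM-within-Gibbs

For $Z\sim\mathcal N(0,1)$ and $r>0$, let $m_k(r)=\mathbb E[(Z-r)^k;Z>r]$. Then $m_0=\Phi(-r)$ and $0<m_2=m_0-rm_1<m_0$. Put
$$
\mathcal I=\mathbb E_\theta[V'^2],\qquad \mathcal W=\mathbb E_\theta[B'B'^{\top}],\qquad \eta=\mathbb E_\theta[V'B'],\qquad \mathcal Ag=g''-V'g' .
$$
The score $s=\nabla_\theta\log f$ equals $-\mathcal AB$. Integration by parts gives, for $g\in\mathcal Q$,
$$
\mathbb E_\theta[\mathcal Ag]=0,\qquad \mathbb E_\theta[g\,s]=\mathbb E_\theta[g'B']. \tag{2}
$$
The matrix $\mathcal W$ is the Wasserstein information matrix of [16]. It is positive definite, by (A2) and by (2) with $g=\tau$.

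With $r=\ell\sqrt{\mathcal I}/2$ and $m_k=m_k(r)$, define
$$
a(\theta,u)=2m_0,\qquad D(\theta,u)=\ell^2m_0\,\Sigma^{-1},\qquad \Sigma=\mathcal W+\Big(\frac{m_0}{m_2}-1\Big)\frac{\eta\eta^\top}{\mathcal I}. \tag{3}
$$
Let $u^*(\theta)$ solve $a(\theta,u^*)=a^*$, and set $D^*(\theta)=D(\theta,u^*(\theta))$. Finally, let
$$
L_u\varphi=\frac1{f_1}\operatorname{div}_\theta\{f_1D(\cdot,u)\nabla\varphi\},\qquad L^*\varphi(\theta)=(L_u\varphi)(\theta)\big|_{u=u^*(\theta)}. \tag{4}
$$
The substitution is made after differentiating, so that
$$
L^*\varphi=\frac1{f_1}\operatorname{div}\{f_1D^*\nabla\varphi\}-(\nabla u^*)^\top\,\partial_uD(\theta,u^*)\,\nabla\varphi . \tag{5}
$$

**Theorem 3.** *Consider the RWM version of Algorithm 1 under (A1), (A2), (I), and (G$_\alpha$) for some $\alpha\in(5/6,1)$. Suppose that the diffusion with generator $L^*$, started from the limiting law of $\theta[0]$, does not explode. Then $\{\theta[\lfloor tT\rfloor];t\ge0\}$ converges weakly to this diffusion in the Skorokhod topology. Moreover, for $0<t_0<t$,*
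$$
\max_{t_0T\le j\le tT}\big|U[j]-u^*(\theta[j])\big|\to0\quad\text{in probability.} \tag{6}
$$

By (6), monitoring at $a^*=0.234$ finds the local scale $2.38/\mathcal I^{1/2}$ of [7] without being given $\mathcal I$. The first term of (5) preserves $f_1$, and the second is the bias. If the local shape is supplied, so that $w=-\frac12\log\mathcal I$, then $u^*$ is constant and there is no bias.

The proof occupies Sections 4.1 to 4.4.

### 4.1. An averaging lemma

Fix $t>0$, a closed ball $K\subset\mathbb R^p$ and a compact interval $J$. Let $N=\lfloor tT\rfloor$ and
$$
\zeta=N\wedge\min\{j:(\theta[j],U[j])\notin K\times J\},\qquad \bar a[j]=\mathbb P(A[j]=1\,|\,\mathcal F_j,\theta[j+1]).
$$
Consider two properties, with convergence in probability.

**(C1)** $\max_{j<\zeta}|\theta[j+1]-\theta[j]|\to0$ and $\max_{j<\zeta}|\bar a[j]-a(\theta[j],U[j])|\to0$.

**(C2)** For every $\varphi\in C_c^\infty(\mathbb R^p)$, the bounded process
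$$M[j]=\varphi(\theta[j\wedge\zeta])-\frac1T\sum_{i<j\wedge\zeta}L_{U[i]}\varphi(\theta[i])$$
satisfies $\max_{j\le N}\big|\mathbb E[M[N]\,|\,\mathcal F_j]-M[j]\big|\to0$.

By Doob's inequality, (C2) says that $M$ is uniformly close, in probability, to a uniformly bounded martingale. It is therefore unaffected by bounded adapted perturbations of $M$ that vanish uniformly in probability, and it survives earlier stopping. By enlarging $K$, it suffices to check it for $\varphi$ supported in the interior of $K$.

**Lemma 4.** *Let $D$ be smooth and positive definite. Let $a$ be smooth, with $\partial_ua<0$ and with $a(\theta,\cdot)$ onto $(0,1)$. Assume (I), (G$_\alpha$) for some $\alpha>0$, and (C1)–(C2) for all $t,K,J$. If the diffusion generated by $L^*$ in (4) does not explode, the conclusions of Theorem 3 hold.*

*Proof.* *Noise.* Let $c,\delta>0$. By Hoeffding's lemma,
$$\exp\Big\{\pm\beta\sum_{i=j}^{k-1}\varepsilon_i(A[i]-\bar a[i])-\frac{\beta^2}8\sum_{i=j}^{k-1}\varepsilon_i^2\Big\}$$
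is a supermartingale in $k$. Take $\beta=8c(j+1)^\alpha/C_t$ and apply the maximal inequality. Then
$$
\Big|\sum_{i=j}^{k-1}\varepsilon_i(A[i]-\bar a[i])\Big|\le\delta+c\sum_{i=j}^{k-1}\varepsilon_i\qquad\text{for all } j_1\le j\le k\le N,
$$
except with probability at most $2\sum_{j\ge j_1}\exp\{-8c\delta(j+1)^\alpha/C_t\}$. This is small for large $j_1$, uniformly in $n$. Outside the exceptional event, for $j\ge j_1$,
$$
\bar a[i]\le a^*-2c\ \text{ for all } j\le i<k\quad\Longrightarrow\quad U[k]\le U[j]+\delta-c\sum_{i=j}^{k-1}\varepsilon_i, \tag{7}
$$
and symmetrically when $\bar a[i]\ge a^*+2c$.

*Confinement.* Choose $u_-<\min_Ku^*$ and $u_+>\max_Ku^*$. Choose $c$ so that $|a-a^*|\ge3c$ for $\theta\in K$ and $u\notin(u_-,u_+)$. These choices do not involve $J$. Apply (7) and (C1) to the excursions of $U$ outside $(u_-,u_+)$, and note that $U$ moves by at most $C_tj_1$ before time $j_1$. It follows that $\limsup_n\mathbb P(U[\zeta]\notin J)$ can be made arbitrarily small by enlarging $J$.

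*Tightness.* By (C2) and [10, Theorems 3.9.1 and 3.9.4], the rescaled process $\theta[\cdot\wedge\zeta]$ is tight. By (C1), its limit points are continuous.

*Tracking.* Given $\delta$, choose $c$ so that $|a-a^*|\ge3c$ whenever $\theta\in K$ and $|u-u^*(\theta)|\ge\delta$. For small $t_1$, with probability close to one, $u^*(\theta[\cdot])$ varies by at most $\delta$ over every window of $t_1T$ steps before $\zeta$.

Let $2t_1T\le k<\zeta$ and $v=u^*(\theta[k])$. In the window ending at $k$, the inequality $U[i]\ge v+2\delta$ implies $\bar a[i]\le a^*-2c$. The sum of the gains over this window tends to infinity, while $U$ stays in $J$. By (7), $U$ must therefore be below $v+2\delta$ at some time in the window. Applying (7) after the last such time gives $U[k]\le v+3\delta+o(1)$. The lower bound is symmetric. This proves (6) up to time $\zeta$, so $L_{U[i]}$ may be replaced by $L^*$ in (C2).

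*Identification.* Every limit point of the stopped process, taken jointly with $\zeta/T$, now solves the stopped martingale problem for $L^*$. The coefficients are smooth and elliptic, so this limit is the $L^*$-diffusion stopped at the limit of $\zeta/T$. By confinement, outside an event of arbitrarily small probability, stopping before $t$ requires the diffusion to leave the interior of $K$. By non-explosion, the probability of this tends to zero as $K\uparrow\mathbb R^p$. □

### 4.2. One iteration

Until the end of Section 4.4, put
$$\kappa=n^{2-2\alpha},\qquad\lambda=(\kappa/n)^{1/2}.$$
Then $\sum_{j<N}\varepsilon_j\le C\kappa$ and $\log n=o(\kappa)$. Since $\alpha>5/6$, we also have $\kappa\lambda=n\lambda^3\to0$. Let $K^+$ be the closed 1-neighbourhood of $K$, and write $\langle g\rangle=n^{-1}\sum_ig(x_i)$.

Let $\mathcal C$ be the finite set consisting of $V$, the components of $B$ and $\tau$, and their first $\theta$-derivatives. Call $\mathbf x$ *$\theta$-typical* if each of the functions
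$$x^2,\quad g,\quad \mathcal Ag,\quad g'V'\qquad(g\in\mathcal C),$$
evaluated at $\theta$, has an empirical mean within $C_0\lambda$ of its $\mathbb E_\theta$-mean. The large constant $C_0$ is chosen in Section 4.4. These functions grow at most quadratically and $f$ has Gaussian tails. Bernstein's inequality therefore gives, for large $n$,
$$
\pi_\theta(\mathbf X\text{ is not }\theta\text{-typical})\le Ce^{-cC_0^2\kappa},\qquad\theta\in K^+ . \tag{8}
$$
Let $P_{\theta,u}$ be the RWM kernel of steps 2 and 3, and let $S=\sum_is(x_i,\theta)$.

**Lemma 5.** *Let $\varphi\in C_c^\infty(\mathbb R^p)$. There are uniformly bounded functions $F=F_n(\mathbf x,u)$ such that the following hold uniformly for $\theta\in K^+$, $\theta$-typical $\mathbf x$, and $u,u'$ in a compact set.*

*(i) The acceptance probability of $P_{\theta,u}$ at $\mathbf x$ is $a(\theta,u)+O(\lambda)$.*

*(ii) $F(\mathbf x,u)=\varphi(\theta)+O(\lambda)$ and $|F(\mathbf x,u')-F(\mathbf x,u)|\le C\lambda|u'-u|$.*

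*(iii) $(P_{\theta,u}-I)F(\cdot,u)(\mathbf x)=-n^{-2}\,\nabla\varphi(\theta)^\top D(\theta,u)\,S+O(\lambda^2/n)$.*

*Proof.* Let $\mathbf y=\mathbf x+\sigma\mathbf z$, with $\sigma=\ell/\sqrt n$ and $\mathbf z$ standard normal. Expectations without a subscript are over $\mathbf z$. Write $\Delta g=\langle g\rangle(\mathbf y)-\langle g\rangle(\mathbf x)$, so that the log acceptance ratio is $R=-n\Delta V$.

*Step 1: additive functions.* Let $g\in\mathcal Q$, with constants in a bounded range. Since $\langle x^2\rangle\le C$, Taylor's formula shows that $n\Delta g$ is bounded in every $L^k$. Expanding to fourth order gives
$$
n\Delta g=\sigma\sum_ig'(x_i)z_i+\frac{\ell^2}2\langle g''\rangle+\frac{\sigma^2}2\sum_ig''(x_i)(z_i^2-1)+O_{L^2}(1/n).
$$
Multiply by $1\wedge e^R$, whose derivative in $z_i$ is $-\sigma V'(y_i)e^R\mathbb 1_{R<0}$. Gaussian integration by parts turns the expectations of the two sums into
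$$
-\sigma^2\,\mathbb E\Big[e^R\mathbb 1_{R<0}\sum_ig'(x_i)V'(y_i)\Big]\quad\text{and}\quad-\frac{\sigma^3}2\,\mathbb E\Big[e^R\mathbb 1_{R<0}\sum_ig''(x_i)V'(y_i)z_i\Big].
$$
Insert $V'(y_i)=V'(x_i)+\sigma V''(x_i)z_i+O(\sigma^2z_i^2)$, and bound the sums that are linear in $\mathbf z$ by their $L^2$ norms. All terms but the first are $O(\sigma^3\sqrt n+\sigma^4n)=O(1/n)$. With $a_n=\mathbb E[1\wedge e^R]$ and $e_n=a_n/2-\mathbb E[e^R;R<0]$, we obtain
$$
n\,\mathbb E[\Delta g\,(1\wedge e^R)]=\ell^2\Big\{\frac{a_n}2\langle\mathcal Ag\rangle+e_n\langle g'V'\rangle\Big\}+O(1/n). \tag{9}
$$

*Step 2: the coefficients.* We have $R=R_0+R_1+O_{L^2}(1/n)$, where
$$
R_0=-\sigma\sum_iV'(x_i)z_i-\frac{\ell^2}2\langle V''\rangle,\qquad R_1=-\frac{\sigma^2}2\sum_iV''(x_i)(z_i^2-1).
$$
Here $R_0\sim\mathcal N(-\mu,\varsigma^2)$, with $\varsigma=2r+O(\lambda)$ and $\mu-\varsigma^2/2=\ell^2\langle\mathcal AV\rangle/2=O(\lambda)$. Also $\mathbb E[R_1^2]=O(1/n)$. Hence $a_n=2m_0+O(\lambda)$, which is (i).

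The function $G(x)=x(1\wedge e^x)$ has a bounded Lipschitz derivative. Integration by parts as above gives $\mathbb E[G'(R_0)R_1]=O(\sigma^3\sqrt n)$. Therefore
$$\mathbb E[G(R)]=\Upsilon(\mu,\varsigma)+O(1/n),\qquad\text{where }\Upsilon(\mu,\varsigma)=\mathbb E[G(-\mu+\varsigma Z)]$$
is smooth for $\varsigma>0$.

If $\tilde R\sim\mathcal N(-\varsigma^2/2,\varsigma^2)$, then $\mathbb E[e^{\tilde R}k(\tilde R);\tilde R<0]=\mathbb E[k(-\tilde R);\tilde R>0]$ for every polynomial $k$. It follows that, on the curve $\mu=\varsigma^2/2$,
$$
\Upsilon=0,\qquad\partial_\mu\Upsilon=-2m_2(\varsigma/2),\qquad \mathbb E[\tilde R^2(1\wedge e^{\tilde R})]=2\varsigma^2m_2(\varsigma/2). \tag{10}
$$
Thus $-\mathbb E[G(R)]=\ell^2m_2\langle\mathcal AV\rangle+O(\lambda^2)$. But $-\mathbb E[G(R)]$ is also the left side of (9) for $g=V$. Comparing the two expressions gives
$$e_n=-(m_0-m_2)\langle\mathcal AV\rangle/\mathcal I+O(\lambda^2).$$
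For linear combinations $g$ of constants and elements of $\mathcal C$, with bounded coefficients, (9) becomes
$$
n\,\mathbb E[\Delta g\,(1\wedge e^R)]=\ell^2\Big\langle m_0\,\mathcal Ag-(m_0-m_2)\frac{\mathbb E_\theta[g'V']}{\mathcal I}\mathcal AV\Big\rangle+O(\lambda^2). \tag{11}
$$
In particular, this quantity is $O(\lambda)$.

*Step 3: a corrector.* Let $\psi_{\theta,u}$ be the vector function
$$\Sigma^{-1}\Big\{B+\Big(\frac{m_0}{m_2}-1\Big)\frac{\eta}{\mathcal I}\,V\Big\},$$
centred to have $\mathbb E_\theta$-mean zero. For $g=\psi_{\theta,u}$, the terms in $\mathcal AV$ cancel in (11). Since $\mathcal AB=-s$,
$$
n\,\mathbb E[\Delta\psi_{\theta,u}\,(1\wedge e^R)]=-D\langle s\rangle+O(\lambda^2). \tag{12}
$$
By (2), $\mathbb E_\theta[\psi_{\theta,u}s^\top]=I_p$. Differentiating $\mathbb E_\theta[\psi_{\theta,u}]=0$ then gives
$$
\mathbb E_\theta[\partial_\theta\psi_{\theta,u}]=-I_p,\qquad\mathbb E_\theta[\partial_u\psi_{\theta,u}]=0. \tag{13}
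$$

*Step 4: the function $F$.* By (A2), $\bar\tau$ is a diffeomorphism onto an open set. Choose a smooth, compactly supported $\Lambda$ that equals $\bar\tau^{-1}$ near $\bar\tau(K^+)$. The statistic $\hat\theta(\mathbf x)=\Lambda(\langle\tau\rangle)$ equals $\theta+O(\lambda)$ at typical points. Put
$$
\Xi(\vartheta,\mathbf x)=\varphi(\vartheta)+\nabla\varphi(\vartheta)^\top\langle\psi_{\vartheta,u}\rangle(\mathbf x),\qquad\tilde F(\mathbf x,u)=\Xi(\hat\theta(\mathbf x),\mathbf x).
$$
By (13), $\tilde F$ satisfies (ii), and $\nabla_\vartheta\Xi(\hat\theta,\mathbf x)=O(\lambda)$.

Write $\hat\theta=\hat\theta(\mathbf x)$. Taylor's formula and the moment bounds of Step 1 give
$$
\tilde F(\mathbf y,u)-\tilde F(\mathbf x,u)=\nabla\varphi(\hat\theta)^\top\Delta\psi_{\hat\theta,u}+\nabla_\vartheta\Xi(\hat\theta,\mathbf x)^\top\,\partial\Lambda(\langle\tau\rangle)\,\Delta\tau+O_{L^2}(n^{-2}).
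$$
Multiply by $1\wedge e^R$ and take expectations. By (11), the second term contributes $O(\lambda^2/n)$. In the first term, write
$$\psi_{\hat\theta,u}=\psi_{\theta,u}+\partial_\theta\psi_{\theta,u}\,(\hat\theta-\theta)+\lambda^2g,$$
where $g$ obeys the bounds of Step 1. The last two pieces contribute $O(\lambda^2/n)$, by (11) and Step 1 respectively. Replacing $\nabla\varphi(\hat\theta)$ by $\nabla\varphi(\theta)$ costs the same amount. Now (12) gives (iii) for $\tilde F$.

Finally, let $F$ be $\tilde F$ truncated at $\pm(\|\varphi\|_\infty+1)$. For large $n$ the truncation is inactive at typical points. It alters the increment from $\mathbf x$ to $\mathbf y$ by at most twice the square of that increment, whose mean is $O(n^{-2})$. □

### 4.3. The law of the adaptive chain

The error in Lemma 5(iii), summed over $n^2$ iterations, is of order $\kappa$. To gain a further factor, we show that the adaptive chain stays close to conditional equilibrium on average over time.

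Let $j\le N$, and let $E\in\mathcal F_j$ satisfy $\mathbb P(E)\ge n^{-3}$. Under $\mathbb P(\cdot|E)$ and for $i\ge j$, let $\rho_i(\mathbf x,u)$ be the density of $(\mathbf X[i],U[i])$ on $\{i<\zeta\}$ with respect to $\pi(d\mathbf x)\,du$. By step 1 of the algorithm, $\rho_i$ is also the density of $(\theta[i+1],\mathbf X[i],U[i])$ on this event with respect to $\pi\otimes du$. Let $\rho_i^+(\theta,\mathbf y,u)$ be the density of the state at time $i+1$ on $\{i<\zeta,\ \theta[i+1]\in K\}$. Put $\bar\rho_i(\theta,u)=\mathbb E_\theta[\rho_i(\cdot,u)]$.

**Lemma 6.** *There is a constant $C$, independent of $j$, $E$ and $C_0$, such that $\rho_i\le e^{C\kappa}$, $\rho_i^+\le e^{C\kappa}$, and*
$$
\sum_{i=j}^{N-1}\int_K\int_J\mathbb E_\theta|\rho_i-\bar\rho_i|\,du\,f_1(\theta)\,d\theta\le Cn^2\lambda . \tag{14}
$$

*Proof.* *The uniform bound.* Fix $\theta\in K$. Let $Q_u$ be the sub-Markov kernel of accepted moves, which is self-adjoint in $L^2(\pi_\theta)$, and let $a_u=Q_u1$. Since $V''$ is bounded, Taylor's formula at $\mathbf y$ gives $|\sigma\partial_\sigma R-R|\le C\sigma^2|\mathbf z|^2$. Hence, for **every** $\mathbf x$ and for $u$ in a compact set,
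$$
|\partial_ua_u(\mathbf x)|\le\mathbb E\big[e^R(|R|+C\sigma^2|\mathbf z|^2);R<0\big]\le C .
$$
With $u_1=u-\varepsilon_i(1-a^*)$ and $u_0=u+\varepsilon_ia^*$, self-adjointness gives
$$
\rho_i^+(\theta,\mathbf y,u)=\int Q_{u_1}(\mathbf y,d\mathbf x)\,\rho_i(\mathbf x,u_1)+\{1-a_{u_0}(\mathbf y)\}\,\rho_i(\mathbf y,u_0). \tag{15}
$$
The right side has the form $b\,\nu(\rho_i)$, where $\nu$ is a probability measure and
$$b=1+a_{u_1}(\mathbf y)-a_{u_0}(\mathbf y)\le1+C\varepsilon_i .$$
Moreover,
$$
\rho_{i+1}(\mathbf y,u)\le\int_K\rho_i^+(\theta,\mathbf y,u)\,\pi(d\theta|\mathbf y). \tag{16}
$$
The supremum of the density thus grows by a factor of at most $1+C\varepsilon_i$ per iteration. The initial law and the conditioning on $E$ contribute powers of $n$. This proves the uniform bounds.

*Entropy dissipation.* Let $\Psi(x)=(1+x)\log(1+x)$ and $h_i=\sqrt{1+\rho_i}$. The function $\Psi$ is convex and increasing on $[0,\infty)$, and $\Psi(0)=0$. We use two inequalities:
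$$
\Psi(bx)\le b\Psi(x)+C\varepsilon_i(1+bx),\qquad \Psi(\nu(\rho_i))\le\nu(\Psi(\rho_i))-\operatorname{Var}_\nu(h_i).
$$
The first follows from convexity if $b\le1$, and from $1+bx\le b(1+x)$ if $b>1$. The second follows from $y\log y-y+1\ge(\sqrt y-1)^2$, applied to $y=h_i^2/\nu(h_i^2)$.

Keeping only the accepted part of (15), and writing $h=h_i(\cdot,u_1)$, we have
$$
b\operatorname{Var}_\nu(h_i)\ge\inf_c\int Q_{u_1}(\mathbf y,d\mathbf x)(h-c)^2=Q_{u_1}(h^2)-\frac{(Q_{u_1}h)^2}{a_{u_1}} . \tag{17}
$$
The operator $Q_u$ is positive semidefinite, as in [6]. Indeed, the Gaussian kernel is positive definite and
$$\pi_\theta(\mathbf x)\wedge\pi_\theta(\mathbf y)=\int_0^\infty\mathbb 1_{\pi_\theta(\mathbf x)>c}\,\mathbb 1_{\pi_\theta(\mathbf y)>c}\,dc .$$
Thus $a_u^{-1}Q_u$ is a positive semidefinite contraction on $L^2(a_u\pi_\theta)$, and $\mathbb E_\theta[(Q_uh)^2/a_u]\le\mathbb E_\theta[hQ_uh]$. The $\mathbb E_\theta$-mean of (17) is therefore at least
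$$
\mathbb E_\theta[h(a_{u_1}h-Q_{u_1}h)]=\mathbb E_\theta[h(I-P_{\theta,u_1})h]\ge\frac cn\operatorname{Var}_\theta(h),
$$
for $u_1\in J$, by Theorem 2.

Let $H_i=\iint\Psi(\rho_i)\,\pi(d\mathbf x)\,du\ge0$. Apply Jensen's inequality to (16), use the preceding bounds, and integrate. Only a bounded range of $u$ contributes. After translating $u$, the two parts of $b\,\nu(\Psi(\rho_i))$ carry the weights $a_u$ and $1-a_u$, so together they integrate to at most $H_i$. Consequently
$$
H_{i+1}\le H_i+C\varepsilon_i-\frac cn\int_K\int_J\operatorname{Var}_\theta(h_i)\,du\,f_1\,d\theta .
$$
The uniform bound gives $H_j\le C\kappa$. Summing over $i$,
$$\sum_i\int_K\int_J\operatorname{Var}_\theta(h_i)\,du\,f_1\,d\theta\le Cn\kappa .$$
Finally,
$$\mathbb E_\theta|\rho_i-\bar\rho_i|\le2\,\mathbb E_\theta\big|h_i^2-(\mathbb E_\theta h_i)^2\big|\le4\{(1+\bar\rho_i)\operatorname{Var}_\theta(h_i)\}^{1/2}.$$
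By the Cauchy–Schwarz inequality, the left side of (14) is at most $C(Nn\kappa)^{1/2}\le Cn^2\lambda$. □

### 4.4. Proof of Theorem 3

We verify the conditions of Lemma 4. Choose $C_0$ so large that $e^{-cC_0^2\kappa/2}$, multiplied by the bound $e^{C\kappa}$ of Lemma 6, is at most $e^{-\kappa}$. Since $\tau$ is bounded, Hoeffding's inequality extends (8) to all $\theta\in\mathbb R^p$ for the condition on $\langle\tau\rangle$ alone.

*Condition (C1).* Use Lemma 6 without conditioning, together with (I) and a union bound. With probability tending to one, for all $i<\zeta$, the point $\mathbf X[i]$ is $\theta[i]$-typical and $\langle\tau\rangle(\mathbf X[i])=\bar\tau(\theta[i+1])+O(\lambda)$. By (A2), $\theta[i+1]-\theta[i]=O(\lambda)$. In particular $\theta[i+1]\in K^+$, and the same argument shows that $\mathbf X[i]$ is also $\theta[i+1]$-typical. Lemma 5(i) completes (C1).

*Condition (C2).* Let $\varphi$ be supported in the interior of $K$. Define $\tilde M[0]=M[0]$, and give $\tilde M$ the increments
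$$
\mathbb 1\{i<\zeta,\ \theta[i+1]\in K\}\Big\{F(\mathbf X[i+1],U[i+1])-F(\mathbf X[i],U[i])-n^{-2}L_{U[i]}\varphi(\theta[i+1])\Big\}.
$$
The terms in $F$ telescope, so $\tilde M$ is bounded. By Lemma 5(ii), (C1) and the bound on $\rho_i^+$, we have $\max_j|\tilde M[j]-M[j]|\to0$ in probability.

We estimate $\mathbb E[\tilde M[N]-\tilde M[j]\,|\,E]$, for $j$ and $E$ as in Lemma 6. By Lemma 5(ii), replacing $U[i+1]$ by $U[i]$ in all the increments costs $O(\kappa\lambda)+O(Ne^{-\kappa})$. The remaining change in $F$ at iteration $i$ has mean
$$
\int_K\int_J\mathbb E_\theta\big[\rho_i\,(P_{\theta,u}-I)F\big]\,du\,f_1\,d\theta .
$$
Write $(P_{\theta,u}-I)F=-n^{-2}\nabla\varphi^\top DS+\mathcal R$.

Since $\rho_i$ is bounded and does not depend on $\theta$, we have $\mathbb E_\theta[\rho_iS]=\nabla_\theta\bar\rho_i$. Integrating by parts in $\theta$ **at fixed $u$**, the first term contributes
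$$
n^{-2}\int_K\int_J\bar\rho_i\,L_u\varphi\;du\,f_1\,d\theta .
$$
This cancels the mean of the last term in the increment of $\tilde M$.

The remainder satisfies $\mathbb E_\theta[\mathcal R]=0$, because $P_{\theta,u}$ preserves $\pi_\theta$ and $\mathbb E_\theta[S]=0$. Hence $\mathbb E_\theta[\rho_i\mathcal R]=\mathbb E_\theta[(\rho_i-\bar\rho_i)\mathcal R]$. Now $\mathcal R=O(\lambda^2/n)$ at typical points, and $\mathcal R$ is bounded in $L^2(\pi_\theta)$. By (14) and (8), its total contribution is $O(n\lambda^3)+O(Ne^{-\kappa})$.

We conclude that $|\mathbb E[\tilde M[N]-\tilde M[j]\,|\,E]|\le\delta_n$, where $\delta_n\to0$ does not depend on $j$ or $E$. Each of the events $\{\pm\mathbb E[\tilde M[N]-\tilde M[j]\,|\,\mathcal F_j]>\delta_n\}$ must therefore have probability below $n^{-3}$. A union bound over $j\le N$ gives (C2). □

**Remark 7.** The lower bound on the gains was not used in verifying (C1) and (C2). Suppose instead that $\sum_{j\le tT}\varepsilon_j\to0$ for every $t$, and that $U[0]\to u$ in probability. Then $U$ stays near $u$, and the same proof gives the generator $L_u$, provided its diffusion does not explode. Thus $D(\theta,u)$ is the speed of the mixing components in the non-adaptive sampler with local scale $e^{u+w(\theta)}$.

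### 4.5. Bias and the optimal acceptance rate

Let $p=1$, and put $\omega=\eta^2/(\mathcal I\mathcal W)$, which lies in $[0,1]$ by the Cauchy–Schwarz inequality. Then
$$
D=\frac{d_\omega(r)}{\mathcal I\,\mathcal W},\qquad d_\omega(r)=4r^2\Big\{\frac{1-\omega}{m_0(r)}+\frac\omega{m_2(r)}\Big\}^{-1}. \tag{18}
$$
Define $\gamma_\omega(r)=r\,d_\omega'(r)/d_\omega(r)$, which equals $\partial_u\log D$, and let $r^*=-\Phi^{-1}(a^*/2)$.

**Corollary 8.** *Let $p=1$, under the assumptions of Theorem 3.*

*(i) The function $\gamma_\omega$ is strictly decreasing. Its only zero $\hat r(\omega)$ maximizes $d_\omega$. The optimal rate $\hat a(\omega)=2\Phi(-\hat r(\omega))$ lies between $\hat a(0)\approx0.234$ and $\hat a(1)\approx0.355$, and exceeds $\hat a(0)$ when $\omega>0$.*

*(ii) The limiting diffusion is reversible with respect to*
$$
f^*(\theta)=f_1(\theta)\exp\Big\{-\int_0^\theta\gamma_{\omega(\vartheta)}(r^*)\,(u^*)'(\vartheta)\,d\vartheta\Big\}. \tag{19}
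$$
*We have $f^*=f_1$ if and only if $a^*=\hat a(\omega(\theta))$ at every $\theta$ where $(u^*)'(\theta)\ne0$.*

*(iii) If $f^*$ is integrable and $\varphi$ is bounded and continuous, then*
$$
\lim_{t\to\infty}\lim_{n\to\infty}\mathbb E\,\Big|\frac1{tT}\sum_{j<tT}\varphi(\theta[j])-\frac{\int\varphi f^*}{\int f^*}\Big|=0 .
$$

*Proof.* The functions $m_0$ and $m_2$ have negative derivatives. They are log-concave, being convolutions of log-concave functions. Hence $1/(r^2m_0)$ and $1/(r^2m_2)$ are strictly log-convex in $\log r$, and so is $1/d_\omega$. Since $d_\omega$ vanishes at $0$ and at $\infty$, the first two claims of (i) follow.

At each $r$, $\gamma_\omega$ is a convex combination of $\gamma_0$ and $\gamma_1$, with positive weight on $\gamma_1$ when $\omega>0$. The zeros of $\gamma_0$ and $\gamma_1$ solve $2m_0=r\Phi'(r)$ and $m_2=rm_1$. They are approximately $1.191$ and $0.925$, which completes (i).

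By (5), $L^*\varphi=(f^*D^*\varphi')'/f^*$, which gives (ii). If $f^*$ is integrable, the non-explosive limit is positive recurrent. Its ergodic theorem and Theorem 3 then give (iii). □

## 5. MALA-within-Gibbs and larger gains

For normal scale hierarchies the generator can be computed pointwise. This removes the restriction $\alpha>5/6$ and also covers MALA. Put $k=1$ for RWM and $k=3$ for MALA, and define
$$
v=u+w(\theta)-\theta,\qquad r=(e^v/2)^k,\qquad a=2\Phi(-r),\qquad D=e^{2v}m_2(r). \tag{20}
$$
For $k=1$, this agrees with (3).

**Theorem 9.** *Let $p=1$ and $f(\cdot|\theta)=\mathcal N(0,e^{2\theta})$. Consider either version of Algorithm 1 under (I) and (G$_\alpha$) for some $\alpha\in(0,1)$. Define $L^*$ by (4) and (20), and suppose that its diffusion does not explode. Then the conclusions of Theorem 3 hold.*

*Proof.* We verify (C1) and (C2). Let $\hat\theta=\frac12\log(|\mathbf x|^2/n)$ and $q=e^{2(\hat\theta-\theta)}$, so that $q\sim\chi^2_n/n$ under $\pi_\theta$. In this proof, a number is *typical* if it lies within $n^{-2/5}$ of 1, and a quantity is *negligible* if it is smaller than every power of $1/n$. Estimates are uniform for $v$, $\hat\theta$ and $u$ in compact sets.

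*Step 1: the block update.* Divide $\mathbf x$ by $e^\theta$, and put $\sigma^2=e^{2v}n^{-1/k}$. The candidate is $\mathbf y=\mathbf x+\sigma\mathbf z$ for RWM and $\mathbf y=(1-\sigma^2/2)\mathbf x+\sigma\mathbf z$ for MALA. The log acceptance ratio is $R=-c(|\mathbf y|^2-|\mathbf x|^2)$, with $c=1/2$ and $c=\sigma^2/8$ respectively. The change $\Delta$ in $q$ is zero upon rejection. Upon acceptance it is, in both cases,
$$\Delta=-\frac R{cn}=-\frac{e^v}{r\sqrt T}\,R .$$

Let $\chi=|\mathbf z|^2/n$ and $\Omega=\sqrt n\,\mathbf x^\top\mathbf z/(|\mathbf x||\mathbf z|)$. These variables are independent, and $R=-\mu-\varsigma\Omega$, where
$$
\begin{aligned}
\text{RWM:}\quad&\mu=\tfrac12e^{2v}\chi, &&\varsigma=e^v\sqrt{q\chi};\\
\text{MALA:}\quad&\mu=\tfrac18e^{4v}n^{1/3}(\chi-q)+\tfrac1{32}e^{6v}q, &&\varsigma=\tfrac14e^{3v}(1-\sigma^2/2)\sqrt{q\chi}.
\end{aligned}
$$
For typical $q$ and $\chi$, the pair $(\mu,\varsigma)$ tends to $(2r^2,2r)$ and has bounded first and second $v$-derivatives. Moreover, $\mu-\varsigma^2/2$ and its first two $v$-derivatives are
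$$O\big(nT^{-1/2}\{|q-1|+|\chi-1|+n^{-1/2}\}\big).$$

The variable $\Omega$ is a coordinate of a uniform point on the sphere of radius $\sqrt n$. Its moments are bounded, and its total variation distance from $\mathcal N(0,1)$ is at most $8/(n-4)$ [9]. Since $G'$ and $G''$ are bounded, the Cauchy–Schwarz inequality shows that $\mathbb E[G(-\mu-\varsigma\Omega)]-\Upsilon(\mu,\varsigma)$ is $O(n^{-1/2})$, together with its derivatives of order one and two. By (10), $\Upsilon$ is the product of $\mu-\varsigma^2/2$ and a smooth function.

Put $b(q,v)=\mathbb E[\Delta;\chi\text{ typical}]$. For typical $q$, it follows that
$$
|\partial_v^ib(q,v)|\le C\,\frac nT\,\{|q-1|+n^{-1/2}\},\qquad i=0,1,2. \tag{21}
$$
For typical $q$, the acceptance probability also tends to $2\Phi(-r)$, and (10) gives
$$
T\,\mathbb E[\Delta^2;\chi\text{ typical}]\to8D,\qquad T\,\mathbb E[|\Delta|^3;\chi\text{ typical}]\to0. \tag{22}
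$$

*Step 2: reversibility.* Now let $q\sim\chi_n^2/n$, and let $\mathbb E^\circ$ denote expectation restricted to typical $q$. The pair $(q,q+\Delta)$ is exchangeable. Hence $\Delta$ has bounded moments, $\mathbb E[\Delta]=0$, and $\mathbb E[(q-1)\Delta]=-\frac12\mathbb E[\Delta^2]$. Atypical values of $q$ or $\chi$ contribute negligibly to these identities. Therefore $\mathbb E^\circ[b(q,v)]$ is negligible, and
$$
\Gamma_n(v):=T\,\mathbb E^\circ[(q-1)\,b(q,v)]\to-4D .
$$
By (21), $\Gamma_n''$ is locally bounded, uniformly in $n$. It follows that $\Gamma_n'\to-4\,\partial_vD$ locally uniformly.

*Step 3: a full iteration.* Given $\mathbf x$, step 1 of the algorithm returns $\theta=\hat\theta-\frac12\log q$, where $q$ has the $\chi_n^2/n$ law reweighted by $f_1(\hat\theta-\frac12\log q)$. Atypical $q$ carries negligible weight, since $f_1$ is integrable and the density of $\log q$ is uniformly negligible there. The normalizing constant is thus $f_1(\hat\theta)+o(1)$.

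The variable $Y=e^{2\hat\theta}$ changes by $e^{2\theta}\Delta$. For fixed $u$, let
$$H(\theta,q)=f_1(\theta)\,e^{2\theta}\,b(q,u+w(\theta)-\theta).$$
Expanding in the first argument and using (21),
$$
\mathbb E^\circ[H(\hat\theta-\tfrac12\log q,q)]=\mathbb E^\circ[H(\hat\theta,q)]-\tfrac12\,\mathbb E^\circ[(q-1)\,\partial_\theta H(\hat\theta,q)]+O(n^{-1/2}/T).
$$
Restrict to the event that $q$ and $\chi$ are typical. By Step 2 and (22), the first two moments of the change in $Y$, multiplied by $T$, tend to
$$
\frac2{f_1}\,\partial_\theta\{f_1e^{2\theta}D\}\qquad\text{and}\qquad8e^{4\theta}D,
$$
evaluated at $\hat\theta$. The third absolute moment is $o(1/T)$. Applying Taylor's formula to $Y\mapsto\varphi(\frac12\log Y)$ gives
$$
T\,\mathbb E\big[\varphi(\hat\theta[j+1])-\varphi(\hat\theta[j])\,\big|\,\mathcal F_j\big]=L_{U[j]}\varphi(\hat\theta[j])+o(1). \tag{23}
$$

The same estimates show that $\theta[j+1]$ and $\hat\theta[j+1]$ are within $o(1)$ of $\hat\theta[j]$, outside an event of negligible probability. By (I), $\hat\theta[0]-\theta[0]\to0$ in probability. A union bound gives $\max_{j\le\zeta}|\hat\theta[j]-\theta[j]|\to0$ in probability, as well as (C1). Summing (23), stopped also when $\hat\theta$ leaves $K^+$, gives (C2). Lemma 4 concludes the proof. □

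## 6. Hierarchies through location and scale

Throughout this section, $w=0$.

### 6.1. Location and scale mixing parameters

Let $f_0=e^{-V_0}$ have mean zero, variance $\sigma_0^2$, and $\mathcal I_0=\int V_0'^2f_0$. Suppose that $V_0$ is smooth, that $\inf V_0''>0$, and that $|V_0^{(i)}(z)|\le C_i(1+|z|)^{2-i}$ for all $i$. Consider
$$f(x|\theta)=e^{-\theta_2}f_0\big(e^{-\theta_2}(x-\theta_1)\big).$$
Then $B'=(1,x-\theta_1)^\top$, and (A1) holds.

Assumption (A2) holds with $\tau=(\tanh,\tanh^2)^\top$. Indeed, a nonzero continuous function with at most one sign change cannot be orthogonal to both components of $\tau'$. Applied to the difference of two distribution functions in the family, this gives injectivity. Applied to $(c^\top B')f$ with $c\ne0$, it gives invertibility of the Jacobian. If there is no location parameter, take $\tau=\tanh^2$.

**Corollary 10.** *For this model, with or without the location parameter, assume the remaining conditions of Theorem 3. The limiting diffusion is reversible with respect to*
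$$
f_1(\theta)\,e^{-\gamma\theta_2},\qquad\gamma=\gamma_\omega(r^*),\qquad\omega=\frac1{\mathcal I_0\sigma_0^2}. \tag{24}
$$
*We have $\gamma=0$ if and only if $a^*=\hat a(\omega)$. At the classical rate $\hat a(0)\approx0.234$, we always have $\gamma<0$, so that large scales are overweighted.*

*Proof.* Here $\mathcal I=e^{-2\theta_2}\mathcal I_0$, $\mathcal W=\operatorname{diag}(1,e^{2\theta_2}\sigma_0^2)$ and $\eta=(0,1)^\top$. Thus $D$ is diagonal and does not depend on $\theta_1$. Its second entry is $\omega\,d_\omega(r)$, with $r=e^{u-\theta_2}\sqrt{\mathcal I_0}/2$. By (4),
$$
L^*=D^*_{11}\{\partial_1^2+(\partial_1\log f_1)\partial_1\}+D^*_{22}\{\partial_2^2+(\partial_2\log f_1-\gamma)\partial_2\},
$$
where $D_{22}^*$ is constant and $D_{11}^*$ depends on $\theta_2$ only. This operator is symmetric with respect to (24). The other claims follow from the properties of $\gamma_\omega$ in Corollary 8(i), since $\omega>0$. □

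When $a^*=\hat a(\omega)$, the speed $D_{22}^*$ equals $\max_uD_{22}(\theta,u)$ at every $\theta$. In view of Remark 7, no smooth local tuning gives the scale parameter a higher limiting speed.

### 6.2. Normal scale hierarchies

In the setting of Theorem 9, the limit solves
$$
d\theta(t)=D^*\{(\log f_1)'(\theta(t))-\gamma\}\,dt+\sqrt{2D^*}\,dW(t),
$$
where $W$ is a Brownian motion and
$$
D^*=4(r^*)^{2/k}\,m_2(r^*),\qquad\gamma=2-2k\,\frac{r^*m_1(r^*)}{m_2(r^*)} .
$$
As in Corollary 8, $\gamma$ has a single zero in $r^*$, which maximizes $D^*$. It is $r^*\approx0.925$ for RWM and $r^*\approx0.369$ for MALA.

Table 1 evaluates the tilt $e^{-\gamma\theta}$ for three mixing laws: the $\Gamma(3,1)$ precision used in [7], the $\mathcal N(0,9)$ log-variance of Neal's funnel [17], and the $\Gamma(\nu/2,\nu/2)$ precision of a Student target. In each case the drift is decreasing in $\theta$, so there is no explosion.

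**Table 1:** Invariant laws of the limiting diffusion (rounded values).

| Sampler | $a^*$ | $\gamma$ | Precision | Funnel log-variance | Student degrees of freedom |
|---|---|---|---|---|---|
| RWM | 0.234 | −0.79 | $\Gamma(2.61,1)$ | $\mathcal N(3.5,9)$ | $\nu-0.79$ |
| RWM | 0.355 | 0 | $\Gamma(3,1)$ | $\mathcal N(0,9)$ | $\nu$ |
| MALA | 0.574 | −1.25 | $\Gamma(2.38,1)$ | $\mathcal N(5.6,9)$ | $\nu-1.25$ |
| MALA | 0.712 | 0 | $\Gamma(3,1)$ | $\mathcal N(0,9)$ | $\nu$ |

The last column refers to the precision law $\Gamma((\nu+\gamma)/2,\nu/2)$ and requires $\nu+\gamma>0$. If $\nu+\gamma<0$, the drift $D^*(\nu e^{-2\theta}-\nu-\gamma)$ is bounded below by a positive constant, and $\theta(t)\to\infty$. This happens for MALA at 0.574 on a Cauchy target.

The RWM rows also describe the ordinary, single-block adaptive RWM on the marginal density $\pi(\mathbf x)$. The candidate does not depend on $\theta$, and every $\pi_\theta$ decreases with $|\mathbf x|$. Therefore
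$$
\int\Big\{1\wedge\frac{\pi_\theta(\mathbf y)}{\pi_\theta(\mathbf x)}\Big\}\,\pi(d\theta|\mathbf x)=1\wedge\frac{\pi(\mathbf y)}{\pi(\mathbf x)},
$$
and $(\mathbf X[j],U[j])$ is exactly that algorithm.

## 7. Discussion

For the models considered, monitoring the acceptance rate supplies local proposal variances at no analytical cost. It also adds the drift in (5), which in location and scale hierarchies amounts to a change of prior. Two remedies follow from the results. One may supply the local shape, as in [7], and adapt only a multiplicative constant. In location and scale hierarchies, one may instead aim at the rate that is optimal for the scale parameter.

There is no conflict with ergodic theorems for adaptive MCMC, which let the run length grow at fixed $n$. Here $n$ grows first, and runs last an arbitrary fixed multiple of the time $T$ that the mixing components need to move. The gains $(j_0+j)^{-\alpha}$ fall under our theorems for every $j_0=o(T^{1/\alpha})$. The bias is thus present even with the gains of a very late stage of the run.

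Several restrictions remain. The mixing components are drawn exactly, and the model (1) contains no observations. For non-normal conditional densities we treat only RWM, under strong log-concavity and with $\alpha>5/6$. The last condition comes from the error $n\lambda^3$ in Section 4.4, and we do not expect it to be sharp. MALA for general hierarchies, and rates of convergence in $n$, are left open.
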